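# Super-quadratic speedup of global search using repeated biased crossover

Claude

*Autonomous unpublished manuscript*

**Abstract**

One generation of selection and biased crossover has been argued to match $M$ random samples at cost $M^{1/2}$, and this exponent has been proposed as optimal. This work shows that many generations do better, and that the gain persists down to the exact global minimum. We prove a running-time bound for every cost function of degree $K$ on $N$ binary variables. Under Gaussian tails, the bound is $M^{1/4+o(1)}$, $M^{0.385}$ and $M^{0.473}$ for $K=2,3,4$. For independent Gaussian coefficients, the algorithm finds the exact global minimum in time $2^{0.332N}$ for $K=3$ and $2^{0.382N}$ for $K=4$. Its exponent is below that of Grover's quantum search for every $K\le6$. We also prove that a restriction on the degree is necessary for a broad class of branching searches: their best exponent is $1-\Theta(\log^2K/K)$.

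## INTRODUCTION

Random sampling is the baseline for global search. It needs about $M$ samples to find a state in the best fraction $1/M$, and about $2^N$ samples to find the global minimum of a typical function of $N$ binary variables. When the function has low degree, the costs of nearby states are correlated, and selection can exploit this correlation.

Theorem 1 of Isomura [1] states that a biased crossover of the two best samples reduces the cost from $M$ to $M^{1/2}$, and that no other choice of crossover weights does better. The derivation treats one generation and approximates the costs of both parents and offspring as Gaussian. It does not control this approximation when $M$ is exponential in $N$, which is the range needed for the global minimum.

That range remains difficult. For random coefficients, polynomial-time algorithms reach a constant fraction of the optimum [2–4], but an overlap gap can prevent message passing from approaching it [5]. For the exact minimum, Grover's quantum algorithm takes time $2^{N/2}$ [6], and quantum short-path methods lower this exponent [7,8]. Le Gall and Tamaki [9] obtained classical running times $2^{(1-c)N}$ by sampling low-cost states and then searching around them. Lincoln and Yedidia [10] had used a related method for random satisfiability. For $K=2$, Montanaro [11] obtained the classical exponent $0.451$ by branch and bound. To our knowledge, no classical algorithm has been shown to reach the exponent $1/2$ for Gaussian coefficients and any $K\ge3$.

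Here we follow a population through many generations while gradually tightening the selection. We bound its cost for every function of bounded degree, using only tail probabilities under the uniform distribution. The resulting speedup is more than quadratic at all the degrees simulated in [1]. We then show that a quadratic speedup to the global minimum is impossible at high degree, both for our scheme and for that of [1].

## RESULTS

### Overview of class of cost functions

Let $P_X$ be the uniform distribution on $X=\{-1,1\}^N$. Fix $K\ge2$ and consider

$$L(x)=\sum_{1\le|S|\le K}a_S\prod_{i\in S}x_i,\qquad \sum_Sa_S^2\le2. \tag{1}$$

This includes the unit-variance functions of [1], with some slack for random coefficients. The same polynomial defines $L$ on $\mathbb R^N$. We assume that the coefficients are available, so one evaluation takes $O(N^K)$ arithmetic operations.

For $M\le2^N$, define

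$$\ell_M=\min\{\ell:P_X[L\le\ell]\ge1/M\},\qquad A_M=\{x\in X:L(x)\le\ell_M\}.$$

Our aim is to find a member of $A_M$. Random search needs more than $M$ samples on average to improve on such a state. For $M=2^N$, the set $A_M$ consists of the global minima.

Logarithms are natural and $k=\log M$. Unless stated otherwise, $o(1)$ refers to $M\to\infty$ with $K$ fixed. We write

$$I(\rho)=\tfrac12(1+\rho)\log(1+\rho)+\tfrac12(1-\rho)\log(1-\rho)=\sum_{j\ge1}\frac{\rho^{2j}}{2j(2j-1)}.$$

We say that a sequence of cost functions has *Gaussian tails at depth $M$* if, for some $u=(1-o(1))\sqrt{2k}$,

$$\ell_M\le-u,\qquad P_X[L(x/\rho)\le-v]\le M^{o(1)}e^{-\rho^{2K}v^2/2} \tag{2}$$

uniformly over $0<\rho\le1$ and $0\le v\le u$. For homogeneous $L$, we have $L(x/\rho)=\rho^{-K}L(x)$. Condition (2) is then a weak form of the Gaussian law that [1] uses for the parents' costs. It assumes nothing about the offspring of a given parent.

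### Computational efficiency of repeated selection and crossover

The algorithm takes $M$, a level $u\ge1$, a slack $\varepsilon$ with $k^{-1/3}\le\varepsilon=o(1)$, and a *profile* $\lambda$. A profile is a fixed continuous nondecreasing function on $[0,1]$ with $\lambda(0)=0$.

The crossover rate is $\gamma=k^{-1/2}$. Let $G$ be the least integer with $(1-\gamma)^G\le k^{-1/2}$, so that $G=O(\sqrt k\log k)$. For $0\le t\le G$, put $\rho_t=(1-\gamma)^{G-t}$, and let $W_t$ be the least power of two that is at least $M^{\lambda(\rho_t)+4\varepsilon}$.

1. **Initialisation.** Generation 0 consists of $W_0$ independent uniform states.
2. **Selection.** A state $y$ in generation $t$ survives if $L(y/\rho_t)\le1-u$.
3. **Crossover.** Each survivor in generation $t<G$ has $W_{t+1}/W_t$ offspring. For each offspring, draw a fresh uniform partner. Take each element independently from the partner with probability $\gamma$, and otherwise from the survivor.
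4. **Output.** Return the best state in generation $G$, if there is one.

For homogeneous $L$, step 2 is simply a threshold on the cost. A depth-first implementation uses polynomial memory and $O(N^K)$ operations per generated state.

The analysis follows a lineage backwards from the target. Draw $y_G$ uniformly from $A_M$, and obtain $y_{t-1}$ from $y_t$ by the crossover in step 3. We call this the *reversed lineage* and denote its law by $Q$.

***Lemma 1 (survival of the reversed lineage).*** *If $k\ge4$ and $\ell_M\le-u$, then all of $y_0,\dots,y_G$ pass selection with $Q$-probability at least $\frac16(12k)^{-K}$.*

Let $T_\rho$ be the noise operator, which multiplies each monomial of degree $j$ by $\rho^j$. Put $f=\mathbf 1_{A_M}/P_X(A_M)$ and $f_\rho=T_\rho f$. Under $Q$, the state $y_t$ has density $f_{\rho_t}$ relative to $P_X$. The following inequality says that this density is spread out:

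$$\mathrm E_{P_X}[f_\rho^{1+\varepsilon}]\le M^{\varepsilon\lambda(\rho)+2\varepsilon^2}. \tag{3}$$

***Lemma 2 (spread of the ancestors).*** *For every $L$ and all $\rho,\varepsilon\in(0,1]$, inequality (3) holds with $\lambda(\rho)=\rho^2$. If $M=2^N$, it also holds with $\lambda(\rho)=I(\rho)/\log2$.*

***Lemma 3 (cost and success probability).*** *The expected number of generated states is at most*

$$M^{o(1)}\Big(1+\sum_{t<G}M^{\lambda(\rho_t)}P_X[L(x/\rho_t)\le1-u]\Big). \tag{4}$$

*If $\ell_M\le-u$ and (3) holds at $\rho_0,\dots,\rho_G$, then the output lies in $A_M$ with probability $1-o(1)$.*

Thus, about $M^{\lambda(\rho_t)}$ lineages suffice to contain an ancestor of the target, and the algorithm pays only for those that survive. This gives the main theorem.

***Theorem 1 (super-quadratic speedup).*** *Let $L$ be any function of the form (1), and let $1\le u\le-\ell_M$. With $\lambda(\rho)=\rho^2$ and $\varepsilon=k^{-1/3}$, the algorithm returns a member of $A_M$ with probability $1-o(1)$. The expected number of generated states is at most*

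$$M^{o(1)}\Big(1+\sup_{0<\rho\le1}M^{\rho^2}P_X[L(x/\rho)\le1-u]\Big). \tag{5}$$

*Both estimates are uniform in $N$ and $L$. For $M=2^N$, the profile $I/\log2$ replaces $M^{\rho^2}$ by $e^{NI(\rho)}$. Under condition (2), the bound (5) is at most $M^{\theta_K+o(1)}$, where*

$$\theta_K=\Big(1-\frac1K\Big)K^{-1/(K-1)},\qquad\theta_2=\tfrac14,\quad\theta_3<0.385,\quad\theta_4<0.473. \tag{6}$$

In the notation of [1], a budget of $m$ samples reaches the cost $-\sqrt{2\log m^{1/\theta_K}}$ to leading order. The power $m^2$ in that paper becomes $m^4$, $m^{2.59}$ and $m^{2.11}$ for $K=2,3,4$.

### Application to cost functions with random coefficients

We now take the model simulated in [1]. The coefficients are independent $\mathcal N[0,1/n]$ variables, where $n=\sum_{j=1}^K\binom Nj$. They satisfy the normalisation in (1) with probability $1-o(1)$. Define

$$\beta_K^2=\inf_{0<r\le1}(1+r^{-K})I(r).$$

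This constant lies in $[1/2,\,2\log2]$. It comes from Talagrand's second-moment analysis [15], which we need in the following form.

***Lemma 4 (depth of the best states).*** *There is a deterministic $u=(1-o(1))\sqrt{\min\{2k,\beta_K^2N\}}$, with $u^2\le2k$, such that $\ell_M\le-u$ with probability $1-o(1)$.*

***Theorem 2 (speedup down to the global minimum).*** *In the Gaussian model, the algorithm can be set to return a member of $A_M$ with probability $1-o(1)$, with the following bounds on the expected number of generated states.*

*(a) For every $K$, if $\log M=o(N)$, the bound is $M^{o(1)}$.*

*(b) Throughout the range $M\le2^N$, the bound is $O(M^{0.441})$ for $K=3$ and $O(M^{0.491})$ for $K=4$.*

*(c) Suppose that $\min_XL\le-(\alpha-o(1))\sqrt N$ with probability $1-o(1)$, where $\alpha>0$. This holds for $\alpha=\beta_K$. Then the exact global minimum is found with the bound $2^{(c_K+o(1))N}$, where*

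$$c_K=\frac1{\log2}\max_{0\le\rho\le1}\Big[I(\rho)-\frac{\alpha^2}2\rho^{2K}\Big]. \tag{7}$$

*In particular, the following values hold unconditionally.*

| $K$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Valid $\alpha^2$ | 0.810 | 1.058 | 1.242 | 1.319 | 1.353 |
| $c_K$ is less than | 0.416 | 0.332 | 0.382 | 0.434 | 0.478 |

Part (a) shows that repeated crossover beats the exponent $1/2$ at every degree when $M$ is subexponential. Polynomial-time methods also reach those targets [2,4]. Parts (b) and (c) extend to targets that those methods are not known to reach. For $K=3$, the speedup to the exact minimum is more than cubic.

### Limit of the speedup at high degree

The exponent (7) exceeds $1/2$ for $K\ge7$. To explain this loss, we consider a wider class of algorithms.

A *branching search* grows a rooted tree. Every node other than the root holds a point of $\mathbb R^N$ and observes $L$ and $\nabla L$ there. A node's existence and its point may depend arbitrarily on its ancestors' observations and on shared random bits independent of $L$. Our algorithm is a branching search of depth $O(\sqrt N\log N)$.

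***Theorem 3 (limit of branching searches).*** *There is an absolute constant $C$ with the following property in the Gaussian model. Fix $K\ge2$ and $0<\alpha\le\sqrt{2\log2}$. Suppose that a branching search has depth $o(N)$ and that its expected number of nodes is at most*

$$\exp\Big[N\Big(\frac{\alpha^2}2-\frac{C\log^2K}K\Big)\Big].$$

*Then the probability that it visits a state of $X$ with cost at most $-\alpha\sqrt N$ tends to zero as $N\to\infty$.*

Two consequences are proved in the Methods. First, the best exponent for the global minimum in this class is $1-\Theta(\log^2K/K)$ as $K\to\infty$. Second, for large $K$, the scheme of [1] does not approach the global minimum with $2^{N/2}$ samples.

## DISCUSSION

The closest earlier algorithm is that of Le Gall and Tamaki [9], who also use the fact that noisy copies of the optimum have low cost. A two-stage search of this kind draws $e^{NI(\rho)}$ states and searches a ball of radius $(1-\rho)N/2$ around each one that passes selection. With the Gaussian tail estimate, its cost bound is

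$$\max\{e^{NI(\rho)},\,2^Ne^{-N\alpha^2\rho^{2K}/2}\}.$$

For $K\ge3$ and $\alpha^2\le2\log2$, both terms exceed $2^{0.6N}$ at $\rho=0.845$. One increases with $\rho$ and the other decreases, so this bound always exceeds $2^{0.6N}$. Selection at the intermediate distances is what brings the exponent below $1/2$. At large $K$, the two methods give savings of the same order.

Repeatedly cloning survivors is the "go with the winners" principle of Aldous and Vazirani [12]. Lemma 3 uses the second-moment method on trees, as in Lyons [13], and Theorem 3 uses Gaussian conditioning, as in Bolthausen [17]. The step specific to this work is to combine the martingale $L(y_t/\rho_t)$ with the hypercontractive estimate (3). Together they remove the need to approximate the offspring distribution.

Our baseline is uniform sampling, as in equation (6) of [1]. That paper also proposes a speedup over restarted gradient descent through a proxy cost. The proxy need not have bounded degree, and we do not prove that claim. Our results are asymptotic, and we do not claim that the exponents at small $K$ are optimal.

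## METHODS

### Standard inequalities

Norms of functions are taken under $P_X$. We use hypercontractivity [14] in two forms:

$$\|T_\rho h\|_{1+\varepsilon}\le\|h\|_{1+\varepsilon\rho^2},\qquad\|h\|_4\le3^{K/2}\|h\|_2\quad\text{if }\deg h\le K. \tag{8}$$

Since $0\le f\le M$ and $\mathrm Ef=1$, we have $\|f\|_{1+b}\le M^b$ for $b\ge0$. Hence

$$\|f_\rho\|_{1+\varepsilon}\le M^{\varepsilon\rho^2}. \tag{9}$$

We also use Gaussian concentration [18]. A 1-Lipschitz function of a standard Gaussian vector differs from its mean by at least $z$ with probability at most $2e^{-z^2/2}$.

### Derivation of Lemma 1

Given $y_t$, the elements of $y_{t-1}/\rho_{t-1}$ are independent and have mean $y_t/\rho_t$. Because $L$ is multilinear, $V_t=-L(y_t/\rho_t)$ is a martingale as $t$ decreases from $G$ to $0$. It starts at $V_G\ge u$.

Stop it when it first falls below $u-1$, or at $t=0$. Let $\mathcal S$ be the event that it never falls below $u-1$, which is the survival event. Optional stopping and $u\ge1$ give

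$$u\le(u-1)+\mathrm E_Q[V_0\mathbf 1_{\mathcal S}].$$

By the Cauchy–Schwarz inequality, $Q(\mathcal S)\ge1/\mathrm E_Q[V_0^2]$.

The choice of $G$ gives $1/(4k)\le\rho_0^2\le1/k$. Thus (9) yields $\|f_{\rho_0}\|_2\le e$. Using (8),

$$\mathrm E_Q[V_0^2]\le\|f_{\rho_0}\|_2\,\|L(\cdot/\rho_0)\|_4^2\le e\cdot3^K\cdot2\rho_0^{-2K}\le6(12k)^K.\qquad\square$$

### Derivation of Lemma 2

Raising (9) to the power $1+\varepsilon$ proves the first claim.

For the second, $f$ is an average of the functions $2^N\mathbf 1_{\{x\}}$. The operator $T_\rho$ sends such a function to $y\mapsto\prod_i(1+\rho x_iy_i)$. By convexity,

$$\mathrm E[f_\rho^{1+\varepsilon}]\le\Big[\frac{(1+\rho)^{1+\varepsilon}+(1-\rho)^{1+\varepsilon}}2\Big]^N.$$

For $z\in[0,2]$ and $\varepsilon\in[0,1]$, we have $z^{1+\varepsilon}\log^2z\le2$. Taylor's theorem therefore gives $z^{1+\varepsilon}\le z+\varepsilon z\log z+\varepsilon^2$. The bracket is at most $\exp(\varepsilon I(\rho)+\varepsilon^2)$, and (3) follows because $1/\log2<2$. $\square$

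### Derivation of Lemma 3

Consider the full genealogy with no selection. It has $W_t$ nodes in generation $t$, and each holds a uniformly distributed state. The algorithm generates a node after generation 0 only if its parent passes selection. The expected count is therefore at most

$$W_0+\sum_{t<G}W_{t+1}P_X[L(x/\rho_t)\le1-u].$$

Uniform continuity of $\lambda$ gives $W_0=M^{o(1)}$ and $W_{t+1}\le M^{\lambda(\rho_t)+o(1)}$. This proves (4).

For the success probability, put $\tau_t=M^{\lambda(\rho_t)+3\varepsilon}$. Call a lineage *regular* if, for every $t$, the state $y_t$ passes selection and $f_{\rho_t}(y_t)\le\tau_t$. By (3) and Markov's inequality,

$$Q[f_{\rho_t}(y_t)>\tau_t]\le\tau_t^{-\varepsilon}\,\mathrm E_{P_X}[f_{\rho_t}^{1+\varepsilon}]\le M^{-\varepsilon^2}\le e^{-k^{1/3}}.$$

Lemma 1 and a union bound give $p:=Q[\text{regular}]\ge\frac1{12}(12k)^{-K}$ for large $k$.

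Sum over the $W_G$ lineages of the full genealogy to define

$$Z=\frac1{W_G}\sum f(y_G)\,\mathbf 1[\text{regular}].$$

The crossover kernel is symmetric. Thus $Q$ has density $f(y_G)$ relative to the law of one forward lineage, and $\mathrm EZ=p$.

Two lineages with no common ancestor are independent. The fraction of ordered pairs whose last common node is in generation $t$ is at most $1/W_t$. For such a pair, condition on the whole first lineage. The expectation of $f$ at the end of the second is $f_{\rho_t}(y_t)$, which is at most $\tau_t$ when the first is regular. This also covers identical lineages, for which $t=G$. Therefore

$$\mathrm EZ^2\le p^2+p\sum_{t=0}^G\frac{\tau_t}{W_t}\le p^2+p(G+1)M^{-\varepsilon}=(1+o(1))p^2.$$

It follows that $\Pr[Z>0]\ge(\mathrm EZ)^2/\mathrm EZ^2\ge1-o(1)$. When $Z>0$, a surviving lineage ends in $A_M$, so the output also lies in $A_M$. $\square$

### Derivation of Theorem 1

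Lemmas 2 and 3 give the success probability, the bound (5) and its version for $M=2^N$, because $G=M^{o(1)}$. Under (2), the expression inside the supremum is at most $M^{\rho^2-\rho^{2K}+o(1)}$. The function $q-q^K$ attains its maximum $\theta_K$ at $q=K^{-1/(K-1)}$. $\square$

### Derivation of Lemma 4

Each $L(x)$ is standard Gaussian. For states with overlap $r=\langle x,x'\rangle/N$, expanding $(\sum_ix_ix_i')^K$ shows that, uniformly,

$$c:=\mathrm{Cov}[L(x),L(x')]=r^K+O(1/N). \tag{10}$$

Put $v^2=\min\{2k-2\sqrt k,\ \beta_K^2N\}$ and $Y=P_X[L\le-v]$. For large $k$, we have $\mathrm EY\ge e^{-v^2/2}/(3v)\ge2/M$.

Apply the Gaussian tail bound to $L(x)+L(x')$. The probability that both costs are at most $-v$ is at most $e^{-v^2+v^2\chi}$, where $\chi=|c|/(1+|c|)$. The definition of $\beta_K$ gives $\beta_K^2N\chi\le NI(r)+O(1)$.

For independent uniform $x,x'$, each of the $N+1$ values of $r$ has probability at most $e^{-NI(r)}$. Thus $\mathrm Ee^{\beta_K^2N\chi}=O(N)$. Since $v^2\le\beta_K^2N$, Jensen's inequality gives

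$$\mathrm EY^2\le e^{-v^2}\,O(N)^{v^2/(\beta_K^2N)}=e^{-v^2+o(v^2)}. \tag{11}$$

By the Paley–Zygmund inequality,

$$\Pr[\ell_M\le-v]\ge\Pr[Y\ge\mathrm EY/2]\ge e^{-o(v^2)}.$$

The quantity $\ell_M$ is an order statistic of unit-norm linear functions of the standard Gaussian vector $(\sqrt n\,a_S)_S$. It is therefore 1-Lipschitz. Concentration first gives $\mathrm E\ell_M\le-v+o(v)$, and then gives the lemma. $\square$

### Derivation of Theorem 2

For fixed $x$, the variable $L(x/\rho)$ is centred Gaussian with variance at most $\rho^{-2K}$. Averaging (4) over the coefficients bounds the expected count by

$$M^{o(1)}\max_{0\le\rho\le1}\exp\Big[k\lambda(\rho)-\tfrac12\rho^{2K}(u-1)^2\Big]. \tag{12}$$

*Part (a).* Take $u=(1-o(1))\sqrt{2k}$ from Lemma 4 and $\lambda(\rho)=\rho^{2K}$. Then (12) is $M^{o(1)}$, and it remains to verify (3).

Put $s=\rho^K$, $F=T_\rho e^{-uL}$ and $w=\exp[-usL+u^2(1-s^2)/2]$. On the event $\ell_M\le-u$, we have $f_\rho\le Me^{-u^2}F$. Treating $F\le w$ and $F>w$ separately gives

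$$F^{1+\varepsilon}\le Fw^\varepsilon+F^2w^{\varepsilon-1}.$$

Let $y$ be uniform, and let $x,x'$ be conditionally independent $\rho$-correlated copies of $y$. Averaged over $y$ and the coefficients, the two terms on the right equal

$$e^{\varepsilon u^2(1-s^2)/2}\,\mathrm Ee^{-u[L(x)+\varepsilon sL(y)]}$$

and

$$e^{(\varepsilon-1)u^2(1-s^2)/2}\,\mathrm Ee^{-u[L(x)+L(x')+(\varepsilon-1)sL(y)]}.$$

If the covariances for the pairs $(x,y)$, $(x',y)$ and $(x,x')$ were exactly $s,s,s^2$, both expressions would equal $\exp[u^2(1+\varepsilon)(1+\varepsilon s^2)/2]$.

Let $D$ be the largest deviation of the three overlaps from their means $\rho,\rho,\rho^2$. By (10), given the three states, the error in the exponent is at most $C_Ku^2(D+1/N)$. Each overlap is an average of $N$ independent signs. Hoeffding's lemma and $k=o(N)$ give

$$\mathrm Ee^{C_Ku^2D}\le6e^{C_K^2u^4/(2N)}=M^{o(1)}.$$

Combining these estimates,

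$$\mathrm E\Big[\mathbf 1[\ell_M\le-u]\;\mathrm E_{P_X}f_\rho^{1+\varepsilon}\Big]\le M^{\varepsilon\rho^{2K}+\varepsilon^2+\eta},$$

where $0\le\eta=o(1)$ is independent of $\rho,\varepsilon\in(0,1]$.

Choose $\varepsilon=\max\{k^{-1/3},\sqrt{2\eta}\}$. By Markov's inequality, the probability that $\ell_M\le-u$ but (3) fails at some $\rho_t$ is at most $(G+1)M^{-\varepsilon^2/2}=o(1)$. Lemma 3 now applies.

*Part (b).* Take $u$ from Lemma 4 and apply Theorem 1. With $\kappa=\beta_K^2/(2\log2)\le1$, we have $u^2/2\ge(\kappa-o(1))k$. Up to $o(1)$, the exponent of $M$ in (12) is at most

$$\max_{q\ge0}(q-\kappa q^K)=\theta_K\kappa^{-1/(K-1)}.$$

The bounds $\beta_3^2>1.058$ and $\beta_4^2>1.242$, checked below, make this less than $0.441$ and $0.491$, respectively.

*Part (c).* Take $M=2^N$, $u=(\alpha-o(1))\sqrt N$ and $\lambda=I/\log2$. Theorem 1 gives success, and (12) gives (7). Lemma 4 permits $\alpha=\beta_K$. $\square$

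### Notes on Theorem 2

The constants require only one-dimensional calculations. The series for $I$ shows that $(1+r^{-K})I(r)$ is strictly convex in $\log r$, so a local minimum is global.

Similarly, $\rho^{1-2K}\operatorname{artanh}\rho$ is strictly convex in $\log\rho$. The derivative of the bracket in (7), namely $\operatorname{artanh}\rho-K\alpha^2\rho^{2K-1}$, thus has at most two zeros in $(0,1)$. The maximum is at the first zero or at $\rho=1$. With the values of $\alpha^2$ in Theorem 2, the rounded results are as follows.

| $K$ | Minimising $r$ | $\beta_K^2$ | Maximising $\rho$ | $c_K\log2$ |
|---|---|---|---|---|
| 3 | 0.70 | 1.0589 | 0.815 | 0.2298 |
| 4 | 0.87 | 1.2427 | 0.81 | 0.2641 |
| 5 | 0.94 | 1.3192 | 0.83 | 0.3001 |
| 6 | 0.97 | 1.3539 | 0.84 | 0.3309 |

For $K=2$, we use the standard eigenvector-rounding bound [3,16]. For independent standard Gaussians $J_{ij}$, with probability $1-o(1)$,

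$$\min_x\sum_{i<j}J_{ij}x_ix_j\le-(2/\pi-o(1))N^{3/2}.$$

The linear part of $L$ is uniformly $O(1)$ with high probability. Thus any $\alpha^2\le8/\pi^2$ is valid. For $\alpha^2=0.810$, the bracket in (7) is increasing, and $c_2=1-0.405/\log2<0.416$.

### Derivation of Theorem 3

*Decomposition.* Split the coordinates into $K^4$ blocks of nearly equal size. Write $L=H+R$, where $H$ contains the degree-$K$ monomials whose indices lie in distinct blocks. For large $N$, we have $\mathrm{Var}\,R(x)\le1/(2K^2)$ on $X$. A union bound gives, with probability $1-o(1)$,

$$\max_X|R|\le\sqrt N/K. \tag{13}$$

Let $\mathcal T$ be the symmetric multilinear form with $H(x)=\mathcal T(x,\dots,x)$. For fixed arguments of Euclidean norm at most $\sqrt N$, its variance is at most $N^K/(K!\,n)=1+o(1)$.

This ball has a $\sqrt N/(2K)$-net with at most $(4K+1)^N$ points. The supremum of $|\mathcal T|$ is at most twice its maximum over $K$-tuples of net points. Since $\log(4K+1)<2K$, another union bound gives, with probability $1-o(1)$,

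$$\sup_{|z_1|,\dots,|z_K|\le\sqrt N}|\mathcal T(z_1,\dots,z_K)|\le4K\sqrt N. \tag{14}$$

*Conditioning.* Label the potential nodes by finite sequences of integers. For a node $v$, let $U_v$ be the span of the block restrictions of the points held by $v$ and its ancestors. Define $U_v^-$ in the same way without $v$. Both spaces have dimension $o(N)$.

The coefficient space of $H$ is a direct sum of tensor products of $K$ block spaces. Each space $U$ of the above kind splits every block space into its part in $U$ and the orthogonal complement. Let $\mathcal H(U)$ be the sum of the tensor products with at most one complementary factor.

Projecting the coefficients onto $\mathcal H(U)$ determines $H$ and $\nabla H$ on $U$. The projected polynomial is

$$\widehat H_U(x)=H(m)+\langle\nabla H(m),x-m\rangle,\qquad m=\Pi_Ux,$$

where $\Pi_U$ denotes orthogonal projection.

Fix $v$. Reveal $R$, the random bits and the successive projections onto $\mathcal H(U_w)$ for the proper ancestors $w$ of $v$. These subspaces are nested, and each is determined before its projection is revealed. By induction, the remaining coefficients are centred Gaussian on the orthogonal complement, with their original variance.

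The revealed information determines whether $v$ exists and, if so, determines $U_v$. Given this information, $H(x)$ is Gaussian with mean $\widehat H_{U_v^-}(x)$ and variance at most one, for each $x\in X$.

*Counting nearby states.* Choose $\rho$ with $\rho^{K-1}=K^{-3}$. If $|\Pi_Ux|<\rho\sqrt N$, then (14) gives

$$|\widehat H_U(x)|\le(K+1)\rho^{K-1}\cdot4K\sqrt N\le8\sqrt N/K. \tag{15}$$

For a unit vector $z$, concavity of $t\mapsto\log\cosh\sqrt t$ gives $\mathrm E_{P_X}e^{b\sqrt N\langle z,x\rangle}\le(\cosh b)^N$. Hence $P_X[\langle z,x\rangle\ge r\sqrt N]\le e^{-NI(r)}$ for $0\le r\le1$.

Apply this to a $\delta$-net of the unit sphere of $U$, which can be taken to have $e^{o(N)}$ points, and let $\delta\to0$. At most $2^Ne^{-NI(\rho)+o(N)}$ states satisfy $|\Pi_Ux|\ge\rho\sqrt N$.

*Conclusion.* Suppose that (13) and (14) hold and that the search visits $x$ with $L(x)\le-\alpha\sqrt N$. Take the first node $v$ on its lineage with $|\Pi_{U_v}x|\ge\rho\sqrt N$. Then (15) holds for $U_v^-$, while $H(x)\le-(\alpha-1/K)\sqrt N$.

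Let $B$ be the expected number of nodes. By the conditioning above, the expected number of pairs $(v,x)$ with these three properties is at most

$$B\exp\Big[N\Big(\log2-I(\rho)-\tfrac12(\alpha-9/K)_+^2+o(1)\Big)\Big].$$

Here $\frac12(\alpha-9/K)_+^2\ge\alpha^2/2-11/K$. Also, $\log2-I(\rho)$ is the binary entropy of $(1-\rho)/2=O(\log K/K)$, and is therefore $O(\log^2K/K)$. For sufficiently large $C$, the expected number of pairs tends to zero. $\square$

### Notes on Theorem 3

*The exponent at high degree.* If $r^{K-2}\le1/3$, then $(1+r^{-K})I(r)\ge r^{2-K}/2\ge3/2$. Otherwise, $1-r=O(1/K)$, and the same expression is at least $2I(r)=2\log2-O(\log K/K)$. Hence $\beta_K^2=2\log2-O(\log K/K)$. Theorem 3 with $\alpha=\beta_K-1/K$ shows that finding the global minimum requires an exponent of at least $1-O(\log^2K/K)$.

Conversely, take $\alpha=\beta_K$ in (7), so that

$$(1-c_K)\log2=\min_\rho\big[\log2-I(\rho)+\tfrac12\beta_K^2\rho^{2K}\big].$$

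If $\rho^{2K}\ge\log^2K/K$, the last term is at least $\log^2K/(4K)$. Otherwise, $1-\rho=\Omega(\log K/K)$, and $\log2-I(\rho)=\Omega(\log^2K/K)$. Thus $c_K\le1-\Omega(\log^2K/K)$.

*The scheme of [1].* Let its pool contain $e^{cN}$ uniform states, where $0<2c\le\beta_K^2$. Fix $0<\eta<c$, and call a parent eligible if its cost is at most $-\sqrt{2(c-\eta)N}$.

Lemma 4, applied with $k=(c-\eta/2)N$, shows that the two best parents are eligible with probability $1-o(1)$. The expected number of eligible parents is at most $e^{\eta N}$. The calculation in (11) bounds the expected number of eligible pairs by $e^{2\eta N+o(N)}$.

Construct a branching search with three levels. The first evaluates the pool. Below each eligible parent, the second evaluates the same pool again. Below each eligible pair, the third generates $e^{cN}$ crossovers at the chosen rate. With probability $1-o(1)$, this search contains the scheme of [1], and its expected size is at most $e^{(c+2\eta+o(1))N}$.

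For large $K$, we may take $e^{cN}=2^{N/2}$ and $\eta=1/K$. Theorem 3 then bounds the cost reached from below by $-\sqrt{N(\log2+O(\log^2K/K))}$ with high probability. The quadratic-speedup formula would predict $-\sqrt{2N\log2}$.
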